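# On the Limits of Flow Allocation with Rate Adaptation over Link-Sharing Paths

Claude

*Autonomous unpublished manuscript*

**Index Terms:** Green networking, flow allocation, rate adaptation, hardness of approximation.

## Abstract

In the Single-session Flow allocation with Rate Adaptation Problem (SF-RAP), a demand is split over given candidate paths so as to minimize incremental power consumption. Tang, Mumey, Xing and Johnson showed how to deliver almost all of the demand at twice the optimal power, in time exponential in the size of the largest bundle of link-sharing paths. In this paper, we study what polynomial-time algorithms can achieve when bundles are large but each link lies on at most $\Delta$ candidate paths. For every fixed $\Delta\ge2$ and $\alpha>1$, and assuming the Small-Set Expansion Hypothesis (SSEH) and P $\ne$ NP, we show that the threshold for the fraction of the demand deliverable at $\alpha$ times the optimal incremental power is exactly

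$$\theta_\Delta(\alpha)=\frac{\alpha}{\Delta(\Delta-1)+\max\{\alpha,\Delta\}}.$$

Our algorithm attains every smaller fraction and needs no hypothesis. The hardness holds for every fixed power table with at least two states. Using the Unique Games Theorem instead of the SSEH, we also show that delivering a $1-\varepsilon$ fraction within a factor $(1-O(\varepsilon))(\Delta-1)/(4\varepsilon)$ is NP-hard. This bound applies even to time-shared allocations, for which we match it up to a factor of $2+O(\varepsilon)$.

## I. Introduction

A link that supports several data rates draws less power at the lower ones [12]. Tang *et al.* [17] introduced the SF-RAP to exploit this without changing the routing protocol. The protocol supplies candidate paths, and the task is to divide a new demand $d$ among them so that the added power is as small as possible.

They gave a 2-approximation algorithm for link-disjoint paths. For the general case, they grouped the paths into *bundles*, the connected components of the link-sharing relation. Their algorithm delivers $d-\epsilon$ at twice the optimal power in time $O((dq/\epsilon+b+2)^{b+2}qm_P)$. Here $b$ is the largest bundle size, $q$ is the number of link-sharing paths, and $m_P$ is the number of links on the paths.

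A bundle can contain all the paths even when no link is used by more than two of them. It is therefore natural to ask how much of this guarantee survives in polynomial time if we bound only the *overlap* $\Delta$, the largest number of candidate paths through one link. Our contributions are as follows.

1) For $\Delta\ge2$, we show under the SSEH that delivering any fixed fraction of the demand above $\theta_\Delta(\alpha)$ at $\alpha$ times the optimal power is NP-hard (Theorem 1).

2) We present a deterministic polynomial-time algorithm that delivers any fixed fraction below $\theta_\Delta(\alpha)$, for every $\alpha>1$ (Theorem 3). Thus, under the SSEH, the threshold at the factor 2 of [17] is $2/\Delta^2$. For $1/\Delta\le1-\varepsilon<1$, the threshold factor for delivering a $1-\varepsilon$ fraction is $\Delta(\Delta-1)(1-\varepsilon)/\varepsilon$.

3) From the Unique Games Theorem [14], we derive a weaker bound that needs no SSEH (Theorem 2). It implies that, unless P = NP, no algorithm running in time polynomial in the input size and $d/\epsilon$ delivers $d-\epsilon$ within a constant factor, even for $\Delta=2$.

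4) We show that alternating between two allocations delivers a $1-\varepsilon$ fraction on average within any factor above $\max\{1,(\Delta-1)/(2\varepsilon)\}$ (Theorem 4). For small $\varepsilon$, this improves on the single-allocation threshold by a factor of about $2\Delta$.

Section II reviews related work. Section III defines the problem and proves the lower bounds, and Section IV presents the algorithms. Section V evaluates the bounds, and Section VI concludes.

## II. Related Work

Nedevschi *et al.* [12] evaluated the savings available from sleeping and rate adaptation. Andrews *et al.* [2] studied routing under speed scaling. For the SF-RAP, Tang *et al.* [17] proved NP-hardness of exact optimization by a reduction from SUBSET-SUM, in which the number of link states grows with the instance.

The SF-RAP is a special case of minimizing the weight of violated linear inequalities. The general problem has no constant-factor approximation unless P = NP [1], [3]. If shared links have no spare capacity in their current states and each path can carry one unit, the SF-RAP becomes Minimum $k$-Union [5]. For overlap two, this case asks for $k$ vertices that touch the fewest edges. Gandhi and Kortsarz [6] showed that 2 is the best factor for that problem under the SSEH of Raghavendra and Steurer [15].

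Our main reduction follows the method of Raghavendra, Steurer and Tulsiani [16], which hides most coordinates of a tuple of vertices. Manurangsi [10] combined that method with a test of Bansal and Khot [4] to prove hardness for biclique problems. Lemma 4 below is a version of the analysis in [15], [16], which we prove in the form we need. The use of Mossel's theorem [11] to enforce packing constraints follows Kumar *et al.* [8], and decoding by influences follows Khot *et al.* [7]. Our algorithms use filtering [9], together with standard knapsack rounding and partial enumeration.

Our work differs from these results in three ways. 1) The bounds of [1], [3] allow no shortfall in the constraints, whereas we quantify what a shortfall in the demand buys. 2) In [5], [6], paths share costs but do not compete for capacity. We show that this competition raises the threshold for $\Delta=2$ from at most 2 to $2(1-\varepsilon)/\varepsilon$ for $\varepsilon<1/2$, under the SSEH. 3) Our lower bounds hold for every fixed power table with at least two states. We know of no earlier matching bounds for this trade-off.

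## III. Problem Formulation

As in [17], a link has states $1,\dots,J$ with rational capacities $0<c_1<\dots<c_J$ and powers $w_1<\dots<w_J$. It works in the lowest state whose capacity is at least its load. Each link $l$ has an existing load $f_l^{old}$, and $P$ is the set of candidate paths.

An *allocation* is a vector $x\in\mathbb R_{\ge0}^P$, and its flow is $|x|=\sum_p x_p$. It is *feasible* if no link exceeds its top capacity. We write $OPT$ for the least incremental power of a feasible allocation of flow $d$, and assume that such an allocation exists.

*Definition 1:* An **$(\alpha,\theta)$-algorithm** is a polynomial-time algorithm that returns a feasible allocation with flow at least $\theta d$ and incremental power at most $\alpha\,OPT$.

*Definition 2:* A **time-shared $(\alpha,\theta)$-algorithm** instead returns feasible allocations with time fractions summing to one. The two bounds apply to the time averages, and an individual allocation may carry more than $d$.

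### A. Charge Formulation

A *charge* $e$ consists of a set $P_e\subseteq P$, a *headroom* $b_e\ge0$ and a weight $\omega_e$. An allocation *pays* $e$ if $\sum_{p\in P_e}x_p>b_e$, and $\mathrm{cost}(x)$ is the total weight it pays.

For every link $l$ and every $j$ with $c_j\ge f_l^{old}$, create a charge on the paths through $l$. Give it headroom $c_j-f_l^{old}$ and weight $w_{j+1}-w_j$, where $w_{J+1}=\infty$. Then $\mathrm{cost}(x)$ is the incremental power of $x$, and $|P_e|\le\Delta$. The next lemma gives a converse.

*Lemma 1:* Fix a table with $J\ge2$ and positive integers $\Delta,k$. Suppose we are given $\zeta>0$ and charges with $|P_e|\le\Delta$, integer headrooms at most $k$, and finite rational weights. In time polynomial in the input size and $1/\zeta$, we can build a network with this table and overlap at most $\Delta$, in which all candidate paths are shortest paths. In suitable units:

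(i) every feasible $x$ has incremental power at least $\mathrm{cost}(x)$ and satisfies $x_p\le\bar c$, where $\bar c\ge1$ depends only on the table, $\Delta$ and $k$;

(ii) every $x\in[0,k]^P$ is feasible and has incremental power at most $\mathrm{cost}(x)+\zeta$.

*Proof:* Choose the flow unit so that $\Delta k\le\min\{c_1,c_2-c_1\}$, and put $\bar c=c_J$. Let $N$ be an integer at least $1/\zeta$ times the number of charges, and take $N(w_2-w_1)$ as the power unit. For each $e$, create $\lceil N\omega_e\rceil$ links with existing load $c_1-b_e$, to be used by exactly the paths in $P_e$.

Number these links $1,\dots,m$, and let link $i$ join new nodes in layers $3i-1$ and $3i$. Put the source in layer 0 and the destination in layer $3m+2$. Complete each path with private unloaded links through new nodes, one hop per layer.

The links created for $e$ leave state 1 exactly when $e$ is paid, which gives (i). If $x\in[0,k]^P$, they never go beyond state 2 and the private links stay in state 1, which gives (ii). ∎

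### B. Analytic Tools

For a function $F$ of independent variables $y_1,\dots,y_R$, let $F=\sum_{I\subseteq[R]}F^{=I}$ be its orthogonal (Efron–Stein) decomposition [13]. The *influence* of coordinate $i$ is $\mathrm{Inf}_i(F)=\sum_{I\ni i}\|F^{=I}\|_2^2$. It is convex in $F$.

*Lemma 2:* Let $Z\subseteq[R]$ contain each index independently with probability $q<1$. Suppose $F=\mathbb E_Z\phi_Z$, where $\phi_Z$ takes values in $[0,1]$ and depends only on the variables in $Z$. Then $\mathrm{Var}(F)\le q$ and $\sum_i\mathrm{Inf}_i(F)\le1/(1-q)$.

*Proof:* We have $\phi_Z^{=I}=0$ unless $I\subseteq Z$. By Cauchy–Schwarz, $\|F^{=I}\|_2^2\le q^{|I|}\mathbb E_Z\|\phi_Z^{=I}\|_2^2$. Sum over nonempty $I$, using $\sum_I\|\phi_Z^{=I}\|_2^2\le1$ and, for the influences, $|I|q^{|I|}\le1/(1-q)$. ∎

Let $\mathcal D$ be a distribution on $\Omega^\Delta$, where $\Omega$ is finite and all marginals equal $\mu$. We write $(g^1,\dots,g^\Delta)\sim\mathcal D^R$ when the tuples $(g^1_i,\dots,g^\Delta_i)$, $i\in[R]$, are independent with law $\mathcal D$.

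*Lemma 3 (Mossel [11, Theorem 1.14]):* Fix $\mathcal D$ and $\gamma\in(0,1)$. There are $\kappa,\tau\in(0,1)$, independent of $R$, such that the following hold for functions $\Omega^R\to[0,1]$ whose influences under $\mu^R$ are all at most $\tau$.

(a) If the support of $\mathcal D$ is connected under changes of one entry, and every $F_j$ has mean at least $\gamma$, then $\mathbb E\prod_jF_j(g^j)\ge\kappa$.

(b) If entries $j$ and $j'$ of $\mathcal D$ have maximal correlation $\rho<1$, then $\mathbb E[F(g^j)F(g^{j'})]\le(\mathbb EF)^{2/(1+\rho)}+\gamma$.

The theorem in [11] bounds these expectations by Gaussian quantities, up to an arbitrarily small error. In (a), connectivity makes the maximal correlation across every split of the entries less than 1, so the Gaussian lower bound is positive. In (b), we have estimated the Gaussian upper bound by hypercontractivity [13].

In both reductions $\Omega$ contains the symbol 0. To *blur* a tuple is to replace each entry by 0 independently with probability $\beta$. The support of a blurred distribution is connected, because every tuple in it can be changed to $(0,\dots,0)$ one entry at a time.

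### C. Computational Complexity under the SSEH

Let $G$ be a regular weighted graph on vertex set $V$. For $S\subseteq V$, let $\Phi(S)$ be the probability that one random-walk step from a uniform vertex of $S$ leaves $S$. The SSEH [15] asserts that for every $\eta>0$ there is $\delta\in(0,1/2]$ for which the following cases are NP-hard to distinguish.

- YES: some $S$ with $|S|=\delta|V|$ has $\Phi(S)\le\eta$.
- NO: every $S$ with $|S|=\delta|V|$ has $\Phi(S)\ge1-\eta$.

**Theorem 1:** Fix a power table with at least two states, $\Delta\ge2$, $\alpha\ge1$ and $\theta>\theta_\Delta(\alpha)$. If the SSEH holds and P $\ne$ NP, then the SF-RAP with this table and overlap at most $\Delta$ has no $(\alpha,\theta)$-algorithm. This remains true when all candidate paths are shortest paths.

The instance has *main* paths and *spare* paths. In the YES case, a small set of spare paths can run at full rate. These paths share their power costs and displace almost no main flow. In the NO case, no small set of spare paths shares its costs appreciably. Moreover, running a noticeable fraction of the spare paths at rate $s$ forces nearly all main paths down to rate $1-(\Delta-1)s$.

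*Parameters.* We may take $\alpha$ and all parameters rational. Let $\bar c$ be given by Lemma 1 with $k=1$. Choose $\lambda\in(0,1)$ such that

$$(1+\lambda)^4(\theta_\Delta(\alpha)+\lambda)+\lambda<(1-\lambda)\theta.\tag{1}$$

Put $u=\theta_\Delta(\alpha)$ if $\alpha\ge\Delta$, and $u=\lambda$ otherwise. Put $\nu=\lambda/\Delta$ and $\rho=(1-\nu)^2$. Since $2/(1+\rho)>1$, we can choose $t>0$ so small that, with $\sigma_0=\alpha(1+\lambda)^4t/\Delta$,

$$\Delta\sigma_0<1,\qquad12\Delta^2t\le\lambda,\qquad\Delta^2\sigma_0^{2/(1+\rho)}\le\lambda t/2.\tag{2}$$

Put $\gamma=\lambda t/(20\Delta^2\bar c)$ and $\beta=\gamma^3/3$. With $\Omega=\{\bot,0,1\}$, define two distributions on $\Omega^\Delta$.

- $\mathcal H$: With probability $1-\beta$, take $(\bot,\dots,\bot)$. Otherwise put 1 in a uniformly random position and 0 in all others. Then blur the tuple. Call the common marginal $\mu$.
- $\mathcal C$: Draw a symbol from $\mu$ and copy it to every position. Then redraw each entry from $\mu$ independently with probability $\nu$.

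Two entries of $\mathcal C$ have maximal correlation $\rho$. Take $\kappa,\tau$ so that Lemma 3(a) holds for $\mathcal H$ and Lemma 3(b) holds for $\mathcal C$. Put

$$\Lambda=\frac2\kappa,\qquad\xi=\frac{\lambda t}{4(1+2\Lambda)},\qquad M=\Big\lceil\frac2{\tau\xi t}\Big\rceil,\qquad\eta=\min\Big\{\xi,\frac{\gamma\beta\tau^2}{36M^2}\Big\}.$$

Let $\delta$ be given by the SSEH for this $\eta$. We may assume $\delta|V|\ge2$. Put $R=\lceil\Delta t/(\beta\delta)\rceil$, so that

$$\Delta t\le\beta\delta R\le(1+\lambda)\Delta t\le1.\tag{3}$$

*Paths.* Let $T$ be the random-walk operator of $G$. Let $K$ be the walk that takes a step of $T$ with probability $1-\xi$ and otherwise jumps to a uniform vertex.

A *query* at $(A,g)\in V^R\times\Omega^R$ blurs $g$ to obtain $g'$, and obtains each $B_i$ from $A_i$ by an independent step of $K$. Its *type* is the multiset

$$\{(B_i,g'_i):g'_i\ne\bot\}.$$

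Give each type its probability under uniform $A$ and $g\sim\mu^R$. Under this law,

$$\Pr[g'_i\ne\bot]\le3\beta,\qquad\Pr[g'_i=1]=\beta(1-\beta)^2/\Delta.\tag{4}$$

Create $un$ main paths and $(1-u)n/t$ spare paths. Divide each class among the types in proportion to their probabilities. Take $n$ to be a constant multiple of $|V|^R$ that makes all these counts integers, with at least $4\Delta^2/\kappa$ paths of each type in each class. A main (or spare) query returns a uniform main (or spare) path of its type. The demand is $d=(1-\lambda)n$.

*Charges.* A *sample from $\mathcal D$* draws a uniform $A$ and $(g^1,\dots,g^\Delta)\sim\mathcal D^R$, and makes independent queries at $(A,g^1),\dots,(A,g^\Delta)$. There are three families of charges.

| Family | Distribution | Queries | Headroom | Total weight |
|---|---|---|---|---|
| 1 | $\mathcal C$ | all spare | 0 | 1 |
| 2 | $\mathcal H$ | all spare | 1 | $\Lambda$ |
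| 3 | $\mathcal H$ | first main, others spare | 1 | $\Lambda$ |

Each possible set of returned paths gets a charge, whose weight is its probability times the total weight of the family. Apply Lemma 1 with $\zeta=\lambda t/2$. Since $R$ is a constant, the construction takes polynomial time.

Let $X$ be a set of paths in one class. Its *density* is the fraction of that class it contains. Let $F_A(g)$ be the probability that a query of that class at $(A,g)$ returns a path of $X$. Call $A$ *typical for $X$* if $\mathbb E_gF_A(g)$ is within $\gamma$ of the density of $X$ and all influences of $F_A$ are at most $\tau$.

*Lemma 4:* In the NO case, for every $X$, a uniform $A$ is typical with probability at least $1-2\gamma$.

*Proof:* The function $A\mapsto\mathbb E_gF_A(g)$ has mean equal to the density of $X$. Given $Z=\{i:g'_i\ne\bot\}$, a query depends on $A$ only through the coordinates in $Z$. By Lemma 2 and (4), the variance is at most $3\beta=\gamma^3$. By Chebyshev's inequality, the condition on the mean fails with probability at most $\gamma$.

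For the influences, let $f_B(g)$ be the probability of returning a path of $X$ given $B$ and $g$. Then $F_A=\mathbb E[f_B\mid A]$. Lemma 2, with $Z$ the set of coordinates not replaced in the blurring, gives $\sum_i\mathrm{Inf}_i(f_B)\le1/\beta$. Hence the list

$$L(B)=\{i:\mathrm{Inf}_i(f_B)\ge\tau/2\}$$

has at most $\ell=2/(\beta\tau)$ elements. Since types are multisets, permuting the coordinates of $B$ permutes $L(B)$ in the same way.

Let $\psi_i(A)=\Pr[i\in L(B)\mid A]$. By convexity, $\mathrm{Inf}_i(F_A)>\tau$ implies $\psi_i(A)\ge\tau/2$. By Markov's inequality and symmetry,

$$\Pr_A\big[\max_i\mathrm{Inf}_i(F_A)>\tau\big]\le\frac{4R}{\tau^2}\,\mathbb E_A\psi_1(A)^2.\tag{5}$$

Fix $A_2,\dots,A_R$, and define $h(v)=\Pr[1\in L(v,B_2,\dots,B_R)]$ for $v\in V$. Then $\psi_1=Kh$ as a function of $A_1$.

We first bound the mean of $h$. Let $v$ be uniform, and let $U\subseteq\{2,\dots,R\}$ be the set of coordinates at which $K$ jumped. Condition on $U$ and on the coordinates outside $U\cup\{1\}$. The remaining coordinates are independent and uniform, so $1\in L$ with probability at most $\ell/(|U|+1)$. As $|U|$ is binomial, (3) gives

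$$\mathbb E_vh(v)\le\ell\,\mathbb E\frac1{|U|+1}\le\frac{\ell}{\xi R}\le M\delta.$$

We now use expansion, taking inner products under the uniform measure on $V$. If $|S|,|S'|\le\delta|V|/2$, then $S\cup S'$ lies in a set of size $\delta|V|$, and so $\langle1_S,T1_{S'}\rangle\le\eta\delta$.

A $[0,1]$-valued function with mean at most $M\delta$ is a convex combination of indicators of sets of size at most $M\delta|V|$. Each such set splits into at most $3M$ sets of size at most $\delta|V|/2$. Applying this to both $Th$ and $h$ gives $\langle Th,Th\rangle\le9M^2\eta\delta$.

Finally, $\|Kh\|_2\le\|Th\|_2$ because $\mathbb Eh\le\|Th\|_2$. So the right side of (5) is at most $36M^2\eta\delta R/\tau^2$, which is at most $\gamma$ by (3) and the choice of $\eta$. ∎

*Proof of Theorem 1:* We show that $OPT\le(1+\lambda)^3t$ in the YES case. In the NO case, we show that every feasible $x$ with incremental power at most $\alpha(1+\lambda)^3t$ has $|x|<\theta d$. The output of an $(\alpha,\theta)$-algorithm would then distinguish the two cases.

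**YES case.** Let $S$ be the non-expanding set. Call a pair in a type *marked* if its vertex is in $S$. Send one unit along each main path with no marked pair. Send one unit along each spare path that has exactly one marked pair, provided the symbol of that pair is 1. Leave the other paths empty.

By (2)–(4), the fraction of main paths used is at least $1-3\beta\delta R\ge1-\lambda$. The fraction of spare paths used is at least

$$R\delta\,\frac{\beta(1-\beta)^2}{\Delta}\,(1-3\beta\delta R)\ge(1-\lambda)t.$$

The flow is therefore at least $d$, and reducing it to $d$ does not increase the power.

Call a sample *consistent* if, in each of its queries and for each $i$ with $g'_i\ne\bot$, we have $B_i\in S$ exactly when $A_i\in S$. A sample is inconsistent with probability at most $\Delta R\cdot3\beta\cdot2\delta(\eta+\xi)\le2\xi$.

Consider a consistent sample from $\mathcal H$ in which some spare path carries flow. That query has a coordinate $i$ with symbol 1 and $A_i\in S$. Every other query has symbol 0 at $i$, so its type contains a marked pair with symbol 0 and its path is empty. If no spare path carries flow, the load is also at most 1. Hence consistent samples pay nothing in Families 2 and 3.

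A consistent sample from $\mathcal C$ pays only if some $i$ has $A_i\in S$ and $g^j_i=1$ for some $j$. This has probability at most $R\delta(1+\Delta\nu)\beta/\Delta\le(1+\lambda)^2t$. Thus

$$OPT\le(1+\lambda)^2t+2\xi(1+2\Lambda)+\zeta\le(1+\lambda)^3t.$$

**NO case.** Let $x$ be feasible with $\mathrm{cost}(x)\le\alpha(1+\lambda)^3t$. This bound is less than 1 by (2). Let $X$ be the set of spare paths with positive flow, and let $\sigma$ be its density. We first show that

$$\sigma\le\sigma_0+\gamma.\tag{6}$$

Suppose not. For typical $A$, scale $F_A$ down to a function $F$ with mean $\sigma_0$. This does not increase any influence. Given $A$, a sample of Family 1 meets $X$ with probability at least

$$\mathbb E\Big[1-\prod_j(1-F(g^j))\Big]\ge\Delta\sigma_0-\Delta^2\big(\sigma_0^{2/(1+\rho)}+\gamma\big),$$

by inclusion–exclusion and Lemma 3(b). Lemma 4 and (2) now give

$$\mathrm{cost}(x)\ge\Delta\sigma_0-\lambda t/2-(\Delta^2+2)\gamma>\Delta\sigma_0-\lambda t\ge\alpha(1+\lambda)^3t,$$

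a contradiction.

Next, let $m$ be the largest value such that at least a $2\gamma$ fraction of the main paths carry $m$ or more. Define $s$ in the same way for the spare paths. We claim that

$$\Delta s\le1,\qquad m+(\Delta-1)s\le1.\tag{7}$$

With probability at least $1-4\gamma$, the tuple $A$ is typical for both of these sets of paths. For such $A$, Lemma 3(a) shows that all queries of a sample from $\mathcal H$ land in the respective sets with probability at least $\kappa$. A sample repeats a path with probability at most $\kappa/4$.

So with probability at least $\kappa/2$, the sample consists of $\Delta$ distinct paths from these sets. If either inequality in (7) failed, Family 2 or Family 3 would cost at least $\Lambda\kappa/2=1$. This proves (7).

In each class, less than a $2\gamma$ fraction of the paths exceed $m$ or $s$, respectively. There are at most $n/t$ paths in total, each carrying at most $\bar c$. Using (6) and $s\le1$,

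$$\frac{|x|}n\le um+\frac{1-u}t\,\sigma s+\frac{2\gamma\bar c}t\le(1+\lambda)^4\Big(um+(1-u)\frac\alpha\Delta s\Big)+\lambda.$$

Subject to (7), the expression in large parentheses is maximized at $(m,s)=(1,0)$ or $(1/\Delta,1/\Delta)$. Its maximum is

$$\max\Big\{u,\ \frac u\Delta+\frac{(1-u)\alpha}{\Delta^2}\Big\}.$$

If $\alpha\ge\Delta$, both terms equal $\theta_\Delta(\alpha)$. If $\alpha<\Delta$, both are at most $\lambda+\alpha/\Delta^2=\lambda+\theta_\Delta(\alpha)$. By (1), $|x|<\theta d$. ∎

### D. Computational Complexity without the SSEH

A bipartite unique game has a label set $[R]$ and a permutation $\pi_{AB}$ of $[R]$ on each edge $AB$. A labeling satisfies the edge if $\pi_{AB}$ maps the label of $A$ to the label of $B$. The Unique Games Theorem [14, Theorem 1.1] states that for every $\eta\in(0,1/2)$ there is $R$ for which the following cases are NP-hard to distinguish: some labeling satisfies a $1-\eta$ fraction of the edges (YES), or none satisfies more than an $\eta$ fraction (NO).

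**Theorem 2:** Fix a power table with at least two states, integers $\Delta\ge2$ and $k\ge1$, and $\varepsilon\ge0$. Suppose that

$$1\le\alpha<(1-k\varepsilon)\big((\Delta-1)k+1\big).$$

Unless P = NP, the SF-RAP with this table and overlap at most $\Delta$ has no $(\alpha,1-\varepsilon)$-algorithm, even a time-shared one.

*Proof:* We begin with a distribution whose copies can be coupled to have a constant sum, a property known as complete mixability [18]. Let $a_v$ be the coefficient of $z^v$ in $(1-z)^{-1/(\Delta-1)}$. Let $\mathcal D_h$ be the distribution on $\Delta$-tuples of nonnegative integers with sum $h$ whose probabilities are proportional to $\prod_ja_{v_j}$.

The $(\Delta-1)$-th power of this series is $1/(1-z)$. Hence each marginal of $\mathcal D_h$ is proportional to $(a_0,\dots,a_h)$. In particular, an entry of $\mathcal D_k$ equals $k$ with probability

$$q=\frac{a_k}{a_0+\dots+a_k}=\frac1{(\Delta-1)k+1}.$$

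Let $\mathcal D'$ equal $(k,\dots,k)$ with probability $q$, and follow $\mathcal D_{k-1}$ otherwise. Then $\mathcal D'$ and $\mathcal D_k$ have the same marginals, with mean $k/\Delta$.

Take small $\beta,\gamma>0$. Let $\mathcal H$ and $\mathcal C$ now denote the blurred versions of $\mathcal D_k$ and $\mathcal D'$. Obtain $\kappa,\tau$ from Lemma 3(a) for $\mathcal H$, and put $\Lambda=\Delta^2\bar c/\kappa$. Then take $\eta<\gamma\beta\tau^2/4$ sufficiently small.

Left vertices $A$ are drawn in proportion to their degrees. A query at $(A,g)$ picks a random edge $AB$, blurs $g$ to $g'$, and has type $(B,g'\circ\pi_{AB}^{-1})$. Create one class of $n$ paths, divided among the types in proportion to their probabilities. Choose a polynomially bounded $n$ for which a sample repeats a path with probability at most $\eta$.

Samples from $\mathcal H$ give charges with headroom $k$ and total weight $\Lambda$. Samples from $\mathcal C$ give charges with headroom $k-1$ and total weight 1. Set $d=(1-\beta)^2kn/\Delta$, and apply Lemma 1 with $\zeta=\eta$.

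In the YES case, give a path of type $(B,g)$ the flow $g_i$, where $i$ is the label of $B$. The total flow is $d$. With probability at least $1-\Delta\eta$, all edges of a sample are satisfied. Its load is then at most the sum of its symbols at the label of $A$. Hence

$$OPT\le q+(1+\Lambda)\Delta\eta+\eta.\tag{8}$$

In the NO case, let $x$ be feasible and let $X=\{p:x_p>k/\Delta\}$ have density $\sigma$. Define $F_A$ as before. Then $F_A(g)$ is the average of $f_B(g\circ\pi_{AB}^{-1})$ over the edges at $A$. Here $f_B(g)$ is the probability of obtaining a path of $X$ by blurring $g$ to $g'$ and picking a path of type $(B,g')$. By Lemma 2, the list $L(B)$ again has at most $2/(\beta\tau)$ elements.

Suppose that, with probability at least $\gamma$, the function $F_A$ has an influence above $\tau$. Label each such $A$ by that coordinate, and label each $B$ randomly from $L(B)$ when this list is nonempty. By convexity of influences, the expected fraction of satisfied edges is at least $\gamma(\tau/2)(\beta\tau/2)>\eta$, which is impossible.

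Also, $\mathbb E_gF_A(g)\ge\gamma$ with probability at least $\sigma-\gamma$. By Lemma 3(a), the charges from $\mathcal H$ therefore cost at least $\Lambda((\sigma-2\gamma)\kappa-\eta)$.

Now consider a sample from $\mathcal C$ whose paths are distinct and avoid $X$. Its load is at most $k$, so the indicator of payment is at least the load minus $(k-1)$. The other samples have probability at most $\Delta\sigma+\eta$, and their $\Delta$ flows sum to at most $\Delta\bar c$. So these charges cost at least $\Delta|x|/n-(k-1)-\Delta\bar c(\Delta\sigma+\eta)$.

Adding the two bounds cancels $\sigma$:

$$\mathrm{cost}(x)\ge\frac{\Delta|x|}n-(k-1)-2\Delta^2\bar c\gamma-(\Lambda+\Delta\bar c)\eta.\tag{9}$$

This bound is affine in $|x|$, so it also holds for time averages. At flow $(1-\varepsilon)d$, it is arbitrarily close to $1-k\varepsilon$ when $\beta,\gamma$ and then $\eta$ are small. The right side of (8) is arbitrarily close to $q$. Since $\alpha q<1-k\varepsilon$, the algorithm would distinguish the two cases. ∎

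For small $\varepsilon>0$, taking $k=\lfloor1/(2\varepsilon)\rfloor$ gives the bound $(1-O(\varepsilon))(\Delta-1)/(4\varepsilon)$. An algorithm that delivers $d-\epsilon$ in time polynomial in $d/\epsilon$ and the input size could be run with $\epsilon=\varepsilon d$. Its factor therefore cannot be constant unless P = NP, even for $\Delta=2$.

## IV. Proposed Flow Allocation Algorithms

In this section, the power tables are part of the input and may differ between links.

### A. LP Relaxation

Let $1/\lambda$ be a positive integer, and let $\Gamma$ be the set of multiples of $\lambda d/|P|$ in $[0,d]$. Let $x^*$ be an optimal allocation rounded down to $\Gamma$. Then $|x^*|\ge d':=(1-\lambda)d$ and $\mathrm{cost}(x^*)\le OPT$.

For a set $E$ of charges, define the *solo cost*

$$G_p(v)=\sum_{e\in E:\ p\in P_e,\ b_e<v}\omega_e.$$

Given a bound $B$, call $v\in\Gamma$ *allowed* for $p$ if $G_p(v)\le B$. The relaxation has the following variables:

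1) a probability distribution $\mu_p$ on the values allowed for each path $p$;

2) $y_e\in[0,1]$ for each $e\in E$, with $y_e=0$ if $\omega_e=\infty$ (we take $\infty\cdot0=0$);

3) $z_{e,p}(v)\in[0,\mu_p(v)]$ for $p\in P_e$ and $v\le b_e$.

**LP$(E,B)$:** Minimize $\sum_{e\in E}\omega_ey_e$ subject to

$$\sum_p\sum_vv\,\mu_p(v)\ge d';\tag{10}$$

$$\sum_{v\le b_e}z_{e,p}(v)=1-y_e,\quad e\in E,\ p\in P_e;\tag{11}$$

$$\sum_{p\in P_e}\sum_{v\le b_e}v\,z_{e,p}(v)\le(1-y_e)b_e,\quad e\in E.\tag{12}$$

If all values of $x^*$ are allowed, then $x^*$ gives a feasible solution whose objective is the weight it pays in $E$.

Let $C$ be the optimal value. For an optimal solution and $s\in(0,1]$, define the quantiles and truncated means

$$Q_p(s)=\min\{v:\mu_p([0,v])\ge s\},\qquad m_p(s)=\frac1s\int_0^sQ_p.$$

*Lemma 5:* If $y_e\le r<1$, then $\sum_{p\in P_e}m_p(1-r)\le b_e$, and $Q_p(1-r)\le b_e$ for all $p\in P_e$. Moreover, $\sum_p\mathbb E_{\mu_p}G_p\le\Delta C$.

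*Proof:* By (11), $\mu_p$ has mass at most $y_e$ above $b_e$. This gives the bound on $Q_p$ and, since $|P_e|\le\Delta$, the last claim.

The measure $z_{e,p}\le\mu_p$ has mass $1-y_e$, so its first moment is at least $\int_0^{1-y_e}Q_p$. Thus (12) gives $\sum_{p\in P_e}m_p(1-y_e)\le b_e$. The first claim follows because $m_p$ is nondecreasing. ∎

### B. Proposed Algorithm for a Single Allocation

Given $\alpha>1$ and $\theta<\theta_\Delta(\alpha)$, choose a rational $\alpha'\ge1$ and $\lambda$ such that $\alpha'+\lambda\le\alpha$ and $(1-\lambda)\theta_\Delta(\alpha')\ge\theta$.

The algorithm forms two kinds of candidates. The first discards the top of each distribution $\mu_p$. The second treats the paths as link-disjoint and then divides all flows by $\Delta$.

**Algorithm 1** SF-RAP-Overlap

**Step 1** Enumerate all lists of at most $1/\lambda$ pairs $(p,v)\in P\times\Gamma$. For each list, form $E$ by deleting every charge $e$ with $p\in P_e$ and $b_e<v$ for some listed pair. For each finite $B$ among the values $G_p(v)$, solve LP$(E,B)$. If it is feasible, perform Steps 2 and 3.

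**Step 2** If $\alpha'>\Delta$, put $r=\Delta/\alpha'$ and record the candidate $x^1_p=m_p(1-r)$.

**Step 3** Over distributions $\mu'_p$ on the allowed values, find an optimal vertex of

$$\max\Big\{\sum_p\sum_vv\,\mu'_p(v)\ :\ \sum_p\mathbb E_{\mu'_p}G_p\le\alpha'C\Big\}.\tag{13}$$

Let $v_p$ be the largest value in the support of $\mu'_p$. Record the candidate $x^2_p=v_p/\Delta$.

**Step 4** Among the candidates with flow at least $\theta d$, return one of least cost under the original charges.

**Theorem 3:** For every $\Delta\ge1$, $\alpha>1$ and $\theta<\theta_\Delta(\alpha)$, Algorithm 1 is an $(\alpha,\theta)$-algorithm for the SF-RAP with overlap at most $\Delta$.

*Proof:* We first identify a good iteration of Step 1. Start with all charges. While some path has $G_p(x^*_p)>\lambda\,OPT$, add $(p,x^*_p)$ to the list and delete the corresponding charges.

Every deleted charge is paid by $x^*$, so there are at most $1/\lambda$ rounds. Let $C_0$ be the deleted weight, and take $B=\max_pG_p(x^*_p)\le\lambda\,OPT$. In this iteration the LP is feasible, and $C\le OPT-C_0$.

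*Cost.* By Lemma 5, the only charges in $E$ that $x^1$ can pay have $y_e>r$. Their weight is at most $C/r\le\alpha'C$.

The feasible region of (13) is a product of simplices cut by one inequality. At a vertex, at most one $\mu'_p$ is not a point mass. Hence $\sum_pG_p(v_p)\le\alpha'C+B$. If $x^2$ pays $e\in E$, then $v_p>b_e$ for some $p\in P_e$, so $\omega_e$ is counted in this sum.

Each candidate therefore has total cost at most

$$C_0+\alpha'(OPT-C_0)+\lambda\,OPT\le\alpha\,OPT.$$

In particular, it is feasible.

*Flow.* The value of (13) is at most $\Delta|x^2|$. Suppose first that $\alpha'\le\Delta$. Use $\mu_p$ with probability $\alpha'/\Delta$, and the value 0 otherwise. By Lemma 5, this is feasible for (13). Hence $|x^2|\ge\alpha'd'/\Delta^2=\theta_\Delta(\alpha')d'$.

Now suppose that $\alpha'>\Delta$. The law of $Q_p(s)$ for $s$ uniform on $(1-r,1]$ is pointwise at most $\mu_p/r$. These laws have total expected solo cost at most $\Delta C/r=\alpha'C$, so they are feasible for (13). Splitting (10) at the quantile $1-r$ gives

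$$d'\le(1-r)|x^1|+r\Delta|x^2|.$$

One of the two candidates thus has flow at least $d'/(1+(\Delta-1)r)=\theta_\Delta(\alpha')d'$.

In both cases, the flow is at least $\theta d$. On inputs of length $N$, the running time is $(N/\lambda)^{O(1/\lambda)}$. ∎

### C. Proposed Algorithm for Time-Shared Allocations

**Theorem 4:** Let $\Delta\ge1$, $\alpha>1$ and

$$\theta<\theta^{ts}_\Delta(\alpha):=\frac\alpha\Delta\Big(1-\big(1-\tfrac1\alpha\big)^\Delta\Big).$$

The SF-RAP with overlap at most $\Delta$ has a time-shared $(\alpha,\theta)$-algorithm that uses at most two allocations.

*Proof:* We may assume that $\alpha$ is rational. Choose $\lambda$ with $(1-\lambda)\theta^{ts}_\Delta(\alpha)\ge\theta$, and solve the LP with all charges and $B=\infty$. For $r$ uniform on $[0,1/\alpha]$, put

$$a(r)=\Big(\frac{1-1/\alpha}{1-r}\Big)^\Delta,\qquad x_p(r)=a(r)\,m_p(1-r)+(1-a(r))\,\frac{Q_p(1-r)}\Delta.$$

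By Lemma 5, $x(r)$ pays only charges in $E_r=\{e:y_e>r\}$. The expected weight of $E_r$ is at most $\alpha C$.

Write $\mathbb E\,x_p(r)$ as an integral of $Q_p(1-s)$ over $s\in[0,1)$. With $s'=\min\{s,1/\alpha\}$, the coefficient of $Q_p(1-s)$ is

$$\alpha\int_0^{s'}\frac{a(r)}{1-r}\,dr+\frac\alpha\Delta\big(1-a(s')\big)=\frac\alpha\Delta\big(1-a(0)\big)=\theta^{ts}_\Delta(\alpha).$$

Here we used $a'(r)=\Delta a(r)/(1-r)$ and $a(1/\alpha)=1$. By (10), the expected flow is at least $\theta^{ts}_\Delta(\alpha)d'\ge\theta d$.

The sets $E_r$ are nested, so there are polynomially many. For each one, compute by linear programming a maximum-flow allocation that pays no charge outside $E_r$. Then find time fractions for these allocations that maximize the average flow subject to average cost at most $\alpha C$. The calculation above shows that the optimum is at least $\theta d$. An optimal vertex uses at most two allocations. ∎

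Since $\theta^{ts}_\Delta(\alpha)\ge1-(\Delta-1)/(2\alpha)$, every factor above $\max\{1,(\Delta-1)/(2\varepsilon)\}$ suffices for a $1-\varepsilon$ fraction. This is within a factor of $2+O(\varepsilon)$ of Theorem 2.

## V. Numerical Results

Table I evaluates the proved worst-case bounds. No simulation is involved.

**TABLE I: Fractions of the demand at $\alpha$ times the optimal incremental power**

| $\Delta$ | $\alpha$ | Single allocation: threshold under the SSEH | Time-shared: attainable below | Both models: NP-hard above |
|---|---|---|---|---|
| 2 | 2 | 1/2 | 3/4 | 5/6 |
| 3 | 2 | 2/9 | 7/12 | 2/3 |
| 4 | 2 | 1/8 | 15/32 | 1/2 |
| 2 | 5 | 5/7 | 9/10 | 17/18 |
| 2 | 18 | 9/10 | 35/36 | 69/70 |

For example, with two paths per link, the threshold factor for delivering 90% of the demand by a single allocation is 18 under the SSEH. With two alternating allocations, any factor above 5 suffices.

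## VI. Conclusions

In this paper, we studied the SF-RAP when each link lies on at most $\Delta$ candidate paths. Under the SSEH and P $\ne$ NP, we determined the polynomial-time trade-off between delivered demand and incremental power for every $\Delta\ge2$ and $\alpha>1$, apart from the points on the threshold curve itself. Without the SSEH, the Unique Games Theorem and our algorithm show that the best factor for a small relative shortfall $\varepsilon$ is $\Theta(1/\varepsilon)$ for each fixed $\Delta\ge2$, unless P = NP.

The lower bounds concern incremental rather than total power, and they use long candidate paths. It remains open whether Theorem 1 holds without the SSEH, and what the exact threshold is for time-shared allocations.
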